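\documentclass[10pt,onecolumn]{IEEEtran}
\usepackage{amsmath,amsthm,amssymb}
\newtheorem{theorem}{Theorem}
\newtheorem{definition}{Definition}
\newtheorem{lemma}{Lemma}
\newtheorem{remark}{Remark}

\begin{document}
\title{The Hierarchy of Constrained Data Release Mechanisms via Posterior Resampling}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
A data release mechanism should convey useful data while disclosing little about correlated sensitive data, and how well it can do so depends on which of the two it observes. Wang, Basciftci, and Ishwar proved that observing the useful data is always at least as good as observing the sensitive data. They also proved that it is as good as observing both, for all distortion measures, exactly when the common information of the pair equals its mutual information. We give a simpler proof of these statements in their full generality. We keep the release fixed and redraw the sensitive data from its posterior given the useful data. The hierarchy and the sufficiency of the common information condition then follow together from one conditional expectation and one application of the linkage inequality. For necessity, we release a coin whose bias is a regression residual of the posterior, and the proof reduces to the positivity of a variance.
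\end{abstract}

\section{Introduction}

In privacy-preserving data release, a curator publishes a variable $Z$ that should be informative about useful data $Y$ and uninformative about sensitive data $X$. When $X$ and $Y$ are dependent these aims compete, and the best compromise depends on what the curator sees. An \emph{inference} mechanism sees $X$, an \emph{output perturbation} mechanism sees $Y$, and a \emph{full data} mechanism sees both.

Single-letter formulations of this tradeoff were developed in~\cite{Rebollo,CalmonFawaz}. The three classes were compared by Wang, Basciftci, and Ishwar~\cite{WBI}, following their conference paper~\cite{BWI}. Their main result~\cite[Theorems~1--3]{WBI} is that output perturbation dominates inference, and that it matches full data for every distortion measure if and only if the G\'acs-K\"orner common information~\cite{GK} satisfies $C(X;Y)=I(X;Y)$. Later comparisons of output perturbation and full data include~\cite{RG,ZOS}. Where the common information condition reappears in~\cite[Proposition~6]{ZOS}, it is handled by the argument of~\cite{WBI}, and we know of no simpler proof in the literature.

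This work simplifies that proof in two ways. First, one argument replaces the separate proofs of the hierarchy and of sufficiency. In~\cite{WBI}, the hierarchy uses the linkage inequality (a form of data processing) twice, while sufficiency uses it four times after a chain-rule derivation of an auxiliary Markov chain. Here a single use covers both. The original proof of the hierarchy is already brief, so the main saving is that sufficiency comes with it. Second, necessity reduces to the identity~\eqref{eq:cov}. This replaces the selection of four special symbols, a two-parameter perturbation, the calculation of three induced channels, and an argument by contradiction. Our only lemma is elementary and is proved in full.

Several ingredients are borrowed. From~\cite{WBI} we keep the replacement of a mechanism by its induced channel $P_{Z|Y}$, and the plan of proving necessity with a binary release and a two-valued distortion measure. Releases that are independent of $X$ but not of $Y$ also appear in~\cite{BY,RG}. The posterior of $X$ given $Y$ is the minimal sufficient statistic studied in~\cite{WW,KA,AAL}, and Lemma~\ref{lem:common} is known in equivalent forms~\cite{AK},~\cite[Sec.~IV]{AAL}. Redrawing a variable from its posterior is the familiar Gibbs sampling step, which Jung et al.~\cite{Jung} used to simplify the generalization analysis of differential privacy. Our contribution is the use of these tools in~\eqref{eq:markov} and~\eqref{eq:cov}.

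Sec.~\ref{sec:problem} recalls the problem and Sec.~\ref{sec:resampling} describes the resampling. Sec.~\ref{sec:hierarchy} states the theorems, and Sec.~\ref{sec:example} illustrates the construction on a binary source. The proofs are in the appendices.

\section{Privacy-Utility Tradeoff Problem}
\label{sec:problem}

We work in the setting of~\cite{WBI}. The \emph{data model} is a distribution $P_{X,Y}$ on finite alphabets $\mathcal{X}$ and $\mathcal{Y}$, from which symbols of probability zero have been removed. A \emph{mechanism} is a channel $P_{Z|X,Y}$ into a given finite alphabet $\mathcal{Z}$ with at least two letters. Relations between random variables, including being a function of another variable, are understood to hold with probability one.

{\bf Privacy:} Leakage is measured by a nonnegative functional $J(X;Z)$ of the joint distribution of its arguments, which vanishes exactly when they are independent. We assume no symmetry, continuity, or convexity. Two of the three theorems also require the following property.

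\begin{definition}
\textbf{(Linkage inequality~\cite{WBI})} We say that $J$ obeys the linkage inequality if $J(A;C)\le J(B;C)$ whenever $A\to B\to C$ is a Markov chain.
\end{definition}

{\bf Utility:} Distortion is measured by an arbitrary nonnegative functional $D(P_{Y,Z})$.

{\bf Privacy-utility tradeoff:} The \emph{achievable region} $\mathcal{R}$ of a class of mechanisms consists of the pairs $(\epsilon,\delta)$ for which some member has $J(X;Z)\le\epsilon$ and $D(P_{Y,Z})\le\delta$. Its boundary is
\[
\pi(\delta):=\inf\{J(X;Z): D(P_{Y,Z})\le\delta\},
\]
where the infimum is over the class and $\inf\emptyset=\infty$. Subscripts on $\mathcal{R}$ and $\pi$ refer to the following classes.

1) {\it Full Data} (FD): all mechanisms.

2) {\it Output Perturbation} (OP): the mechanisms with $X\to Y\to Z$.

3) {\it Inference} (INF): the mechanisms with $Y\to X\to Z$.

\noindent In particular, $\mathcal{R}_{\mathrm{FD}}$ contains the other two regions.

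\section{Posterior Resampling}
\label{sec:resampling}

Write $Q=(Q_x)_{x\in\mathcal{X}}$ for the posterior of the sensitive data given the useful data,
\[
Q_x:=P_{X|Y}(x|Y).
\]
This random vector is a function of $Y$. Given any mechanism with release $Z$, draw a new copy $X'$ of the sensitive data according to
\begin{equation}\label{eq:resample}
\Pr(X'=x\mid X,Y,Z)=Q_x .
\end{equation}
Then
\begin{equation}\label{eq:law}
P_{X',Y,Z}(x,y,z)=P_{X|Y}(x|y)\,P_{Y,Z}(y,z)=P_{X,Y}(x,y)\,P_{Z|Y}(z|y).
\end{equation}
The right side is the distribution obtained by applying the channel $P_{Z|Y}$ to the data model. Hence \emph{the output perturbation mechanism $P_{Z|Y}$ has the same distortion as the given mechanism, and its leakage is $J(X';Z)$.} Each theorem below is proved by comparing $J(X';Z)$ with $J(X;Z)$.

\section{Hierarchy of Privacy-Utility Tradeoffs}
\label{sec:hierarchy}

The three theorems of this section are those of~\cite{WBI}, with the same numbering. The first orders the two constrained classes.

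\begin{theorem}\label{thm:order}
\textbf{(Output Perturbation Dominates Inference)}
Let $J$ obey the linkage inequality. For all $P_{X,Y}$ and $D$, we have $\mathcal{R}_{\mathrm{INF}}\subseteq\mathcal{R}_{\mathrm{OP}}$, and $\pi_{\mathrm{OP}}(\delta)\le\pi_{\mathrm{INF}}(\delta)$ for every $\delta$.
\end{theorem}

The other two determine when access to $X$ is superfluous. Form the bipartite graph on $\mathcal{X}$ and $\mathcal{Y}$ whose edges are the pairs with $P_{X,Y}(x,y)>0$. Let $U$ be the connected component containing the edge $(X,Y)$. The \emph{common information} is $C(X;Y):=H(U)$.\footnote{Wyner's common information equals $I(X;Y)$ if and only if $H(U)$ does~\cite{AK}. Thus, as noted in~\cite{WBI}, either notion may be used in the statements.}

\begin{theorem}\label{thm:sufficient}
\textbf{(Sufficiency of the Common Information Condition)}
Let $J$ obey the linkage inequality and let $C(X;Y)=I(X;Y)$. For all $D$, we have $\mathcal{R}_{\mathrm{OP}}=\mathcal{R}_{\mathrm{FD}}$, and $\pi_{\mathrm{OP}}(\delta)=\pi_{\mathrm{FD}}(\delta)$ for every $\delta$.
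\end{theorem}

\noindent Theorems~\ref{thm:order} and~\ref{thm:sufficient} are proved together in Appendix~\ref{app:direct}. The converse does not need the linkage inequality.

\begin{theorem}\label{thm:necessary}
\textbf{(Necessity of the Common Information Condition)}
If $C(X;Y)\ne I(X;Y)$, then there is a distortion measure $D$ such that, for every privacy measure $J$,
\[
\pi_{\mathrm{FD}}(0)=0<\pi_{\mathrm{OP}}(0).
\]
In particular, $\mathcal{R}_{\mathrm{OP}}\subsetneq\mathcal{R}_{\mathrm{FD}}$.
\end{theorem}

\noindent Theorem~\ref{thm:necessary} is proved in Appendix~\ref{app:converse}.

\begin{remark}
\textbf{(Less than Linkage Suffices)}
Appendix~\ref{app:direct} applies the linkage inequality only to a chain $X'\to X\to Z$ in which $X'$ and $X$ have the same distribution. Consider the maximal information leakage $I^*(X;Z):=H(X)-\min_z H(X|Z=z)$ of~\cite{CalmonFawaz}, which violates the linkage inequality in general~\cite{WBI}. If $X$ is uniform, then $P_{X'|X}$ is doubly stochastic and cannot decrease entropy. Thus $H(X'|Z=z)\ge H(X|Z=z)$ for each $z$, and the conclusions of Theorems~\ref{thm:order} and~\ref{thm:sufficient} hold for $I^*$.

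The original proofs do not cover this case, since they bound the leakage about $X$ by the leakage about $Y$ or $U$. For $X$ uniform on $\{0,1,2\}$ and $Z=Y=1(X=0)$, we have $I^*(X;Z)=\log 3>H(Y)=I^*(Y;Z)=I^*(U;Z)$.
\end{remark}

\section{Analytical Example}
\label{sec:example}

Let $X$ and $Y$ be uniform on $\{-1,1\}$ with $E[XY]=\rho$. This is the binary case of the symmetric pair, whose tradeoff curves are computed in~\cite[Sec.~VI]{WBI}. Here
\[
Q_1=\frac{1+\rho Y}{2},\qquad E[Q_1|X]=\frac{1+\rho^2X}{2}.
\]
For any inference mechanism, $E[X'|X,Z]=\rho^2X$. Passing to output perturbation therefore multiplies the covariance between the sensitive bit and any function of the release by $\rho^2$, at no cost in distortion.

The posterior is a function of $X$ only when $\rho\in\{-1,0,1\}$. For other $\rho$, Appendix~\ref{app:converse} releases a sign $Z$ with $E[Z|X,Y]=\rho(Y-\rho X)/2$. This gives
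\[
E[Z|X]=0,\qquad E[Z|Y]=\frac{\rho(1-\rho^2)}{2}\,Y,\qquad E[Z|X']=\frac{\rho^2(1-\rho^2)}{2}\,X'.
\]
The full data mechanism is perfectly private because it subtracts the part of $Y$ that $X$ predicts. The output perturbation mechanism with the same $P_{Y,Z}$ has positive leakage.

\section{Conclusion}

We derived the hierarchy of~\cite{WBI}, and its condition for the optimality of output perturbation, by redrawing the sensitive data from its posterior. If the release is generated from $X$, or if the posterior is determined by $X$, then the new copy depends on the release only through $X$ and leaks no more than $X$ does. If the posterior is not determined by $X$, its residual yields a release that is independent of $X$ and correlated with the new copy.

\begin{thebibliography}{99}

\bibitem{Rebollo}
D.~Rebollo-Monedero, J.~Forn\'e, and J.~Domingo-Ferrer, ``From $t$-closeness-like privacy to postrandomization via information theory,'' \emph{IEEE Trans. Knowl. Data Eng.}, vol.~22, no.~11, 2010.

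\bibitem{CalmonFawaz}
F.~du~Pin Calmon and N.~Fawaz, ``Privacy against statistical inference,'' in \emph{Proc. Allerton Conf.}, 2012.

\bibitem{WBI}
Y.~Wang, Y.~O. Basciftci, and P.~Ishwar, ``Privacy-utility tradeoffs under constrained data release mechanisms,'' arXiv:1710.09295, 2017.

\bibitem{BWI}
Y.~O. Basciftci, Y.~Wang, and P.~Ishwar, ``On privacy-utility tradeoffs for constrained data release mechanisms,'' in \emph{Proc. Information Theory and Applications Workshop}, 2016.

\bibitem{GK}
P.~G\'acs and J.~K\"orner, ``Common information is far less than mutual information,'' \emph{Problems of Control and Information Theory}, vol.~2, no.~2, pp. 149--162, 1973.

\bibitem{RG}
B.~Rassouli and D.~G\"und\"uz, ``On perfect privacy,'' arXiv:1712.08500.

\bibitem{ZOS}
A.~Zamani, T.~J. Oechtering, and M.~Skoglund, ``On the privacy-utility trade-off with and without direct access to the private data,'' arXiv:2212.12475.

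\bibitem{BY}
T.~Berger and R.~W. Yeung, ``Multiterminal source encoding with encoder breakdown,'' \emph{IEEE Trans. Inf. Theory}, vol.~35, no.~2, pp. 237--244, 1989.

\bibitem{WW}
S.~Wolf and J.~Wullschleger, ``Zero-error information and applications in cryptography,'' in \emph{Proc. IEEE Information Theory Workshop}, 2004, pp. 1--6.

\bibitem{KA}
S.~Kamath and V.~Anantharam, ``A new dual to the G\'acs-K\"orner common information defined via the Gray-Wyner system,'' in \emph{Proc. Allerton Conf.}, 2010, pp. 1340--1346.

\bibitem{AAL}
S.~Asoodeh, F.~Alajaji, and T.~Linder, ``Notes on information-theoretic privacy,'' arXiv:1510.02318.

\bibitem{AK}
R.~Ahlswede and J.~K\"orner, ``On common information and related characteristics of correlated information sources,'' manuscript, 1974; reprinted in \emph{General Theory of Information Transfer and Combinatorics}, Springer, 2006.

\bibitem{Jung}
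C.~Jung, K.~Ligett, S.~Neel, A.~Roth, S.~Sharifi-Malvajerdi, and M.~Shenfeld, ``A new analysis of differential privacy's generalization guarantees,'' arXiv:1909.03577.

\end{thebibliography}

\appendices

\section{A Property of Common Information}

\begin{lemma}\label{lem:common}
$C(X;Y)=I(X;Y)$ if and only if $Q$ is a function of $X$.
\end{lemma}

\begin{proof}
Each of $X$ and $Y$ determines $U$, so $I(X;Y)=H(U)+I(X;Y|U)$. Hence $C(X;Y)=I(X;Y)$ exactly when $X$ and $Y$ are independent given $U$, that is, when $Q$ is a function of $U$. In that case $Q$ is a function of $X$. Conversely, if $Q$ is a function of $X$ as well as of $Y$, then it takes the same value on any two edges that share a vertex, so it is a function of $U$.
\end{proof}

\section{Proof of Theorems~\ref{thm:order} and~\ref{thm:sufficient}}
\label{app:direct}

Take any inference mechanism for Theorem~\ref{thm:order}, or any mechanism for Theorem~\ref{thm:sufficient}, and draw $X'$ as in~\eqref{eq:resample}. For every $x$,
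\begin{equation}\label{eq:markov}
\Pr(X'=x\mid X,Z)=E[Q_x\mid X,Z]=E[Q_x\mid X].
\end{equation}
In the first case, the last equality holds because $Q_x$ is a function of $Y$ and $Y\to X\to Z$. In the second, it holds because $Q_x$ is a function of $X$, by Lemma~\ref{lem:common}.

Thus $X'\to X\to Z$, and the linkage inequality gives $J(X';Z)\le J(X;Z)$. By~\eqref{eq:law}, the output perturbation mechanism $P_{Z|Y}$ has the same distortion as the given mechanism and no more leakage. Since every output perturbation mechanism is also a full data mechanism, both theorems follow. \qed

\section{Proof of Theorem~\ref{thm:necessary}}
\label{app:converse}

By Lemma~\ref{lem:common}, some $Q_x$ is not a function of $X$. Its residual
\[
R:=Q_x-E[Q_x|X]
\]
then satisfies $|R|\le1$, $E[R|X]=0$, and $E[R^2]>0$. Name two letters of $\mathcal{Z}$ as $\pm1$, and release
\[
\Pr(Z=\pm1\mid X,Y)=\frac{1\pm R}{2}.
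\]
Since $E[Z|X]=E[R|X]=0$, the release is a fair coin independent of $X$. It is not independent of $X'$, because
\begin{equation}\label{eq:cov}
\operatorname{Cov}\bigl(Z,1(X'=x)\bigr)=E[ZQ_x]=E[RQ_x]=E[R^2]>0.
\end{equation}
The first equality uses $E[Z]=0$ and~\eqref{eq:resample}, the second uses $E[Z|X,Y]=R$, and the third holds because $Q_x-R$ is a function of $X$ and $E[R|X]=0$.

Let $D$ equal $0$ at this distribution $P_{Y,Z}$ and $1$ at all others. The mechanism above gives $\pi_{\mathrm{FD}}(0)=0$. The only output perturbation mechanism with zero distortion is $P_{Z|Y}$, so~\eqref{eq:law} and~\eqref{eq:cov} give $\pi_{\mathrm{OP}}(0)=J(X';Z)>0$. \qed

\end{document}
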